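\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}

\title{Ranking Two Samples: A Short Proof of the Curse of Dimensionality for Input-dependent Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Randomized smoothing} certifies a prediction from its confidence under random noise. Jeong et al.\ (2021) showed that such certificates break down when nearby inputs use \emph{different noise scales}: for i.i.d.\ noise with a finite fourth moment, confidence $p$ at one input guarantees no more than $O(1/d)$ at the other, where $d$ is the dimension. In this paper, we give a shorter proof that works by \emph{ranking} two independent noisy samples, one from each input. We choose a score whose difference on the two samples is a sum of $d$ independent terms of mean one, and apply Chebyshev's inequality once. No estimate of the decision threshold, union bound, or case distinction on $d$ is needed. The same proof extends the result from $\ell_2$- to $\ell_\infty$-neighborhoods, and a change of score improves the rate to $e^{-\Omega(d)}$.
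\end{abstract}

\section{Introduction}

\emph{Randomized smoothing} \cite{lecuyer,cohen} turns an arbitrary classifier into a certifiably robust one by taking a majority vote over noisy copies of the input. Larger noise permits larger certified radii but tends to cost accuracy, so it is tempting to choose the noise scale separately for each input \cite{alfarra}.

In their paper on SmoothMix, \citet[Theorem~1]{jeong} have identified an obstacle to this idea. If two nearby points of $\RR^d$ are smoothed at distinct scales, then some base classifier has confidence $p$ in a class at the first point and at most $C/d$ at the second. \citet{sukenik} have obtained sharp results of this kind for Gaussian noise, using its explicit likelihood ratio. For general noise, the only proof we know is the original one, which locates a thin shell carrying the first distribution and then shows that the second distribution concentrates away from it.

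\textbf{Contribution. }
We observe that the decision region never has to be located. Cut any real-valued score at its $p$-quantile under the first distribution. The resulting classifier does the job, provided that a sample from the second distribution usually \emph{outranks} an independent sample from the first. For a suitable quadratic score, this follows from one mean and one variance. The proof occupies Sections~\ref{ss:thm} and~\ref{ss:lem}, and Table~\ref{tab:compare} compares it with the original.

The statement in \cite{jeong} asks for confidence \emph{exactly} $p$, and its proof assumes that a shell of that probability exists. This is automatic for noise without atoms, but for some discrete noises both the assumption and the statement fail (Appendix~\ref{ap:exact}). We prove the bound with ``at least $p$'' for every noise law, and with ``exactly $p$'' in every case where the original assumption holds.

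\begin{table}[ht]
\centering
\caption{Comparison of the two proofs of the $C/d$ bound.}
\label{tab:compare}
\vspace{0.05in}
\begin{tabular}{lcc}
\toprule
 & \citet{jeong} & Sections~\ref{ss:thm}--\ref{ss:lem} \\
\midrule
Uses of Chebyshev's inequality & 3 & 1 \\
Estimate of the decision threshold & yes & no \\
Union bound to handle the shift & yes & no \\
Separate treatment of small $d$ & yes & no \\
Shifts covered & $\|x'-x\|_2\le\varepsilon$ & $\|x'-x\|_\infty\le\varepsilon$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

Throughout, $r_1,r_2,\dots$ are i.i.d.\ real random variables with
\[
\EE[r_i]=0,\qquad \EE[r_i^2]=1,\qquad \kappa:=\EE[r_i^4]<\infty,
\]
and $\delta:=(r_1,\dots,r_d)$. We write $\mathcal F_d$ for the set of measurable maps $f:\RR^d\to\{0,1\}$. An \emph{atom} of a random variable is a value that it takes with positive probability.

\textbf{Worst-case confidence. }
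The \emph{confidence} of $f$ in class $c$, at input $x$ and scale $\sigma$, is $\PP(f(x+\sigma\delta)=c)$. A certificate in the style of \citet{cohen} knows only a lower bound $p$ on this number. To certify a point $x'$ smoothed at scale $\tau$, it must show that $\PP(f(x'+\tau\delta)=c)\ge\frac12$ for every $f$ consistent with that bound.

\textbf{The shell argument. }
\citet{jeong} start from a number $k\ge0$ with
\begin{equation}\label{eq:shell}
\PP\left(\left|\frac{\|\sigma\delta\|_2^2}{d}-\sigma^2\right|\le k\right)=p,
\end{equation}
and assign class $c$ to the corresponding shell around $x$. They bound $k$ by Chebyshev's inequality. They then expand $\|\tau\delta+x'-x\|_2^2$, and control its quadratic and linear parts by two more applications and a union bound. Finally, they separate the two concentration intervals for large $d$ and enlarge $C$ to cover the remaining $d$.\footnote{The separation step in \cite{jeong} uses a gap of $(\sigma^2+\tau^2)/3$, which is not available when $\sigma$ is close to $\tau$. Replacing $\sigma^2+\tau^2$ by $|\tau^2-\sigma^2|$ throughout repairs this step.}

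\section{Method}

Our aim is to show that two distinct noise scales leave almost no worst-case confidence in high dimension. We prove the following explicit form of the theorem of \citet{jeong}, who consider $p>\frac12$ and $\varepsilon\le\frac12$.

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$ and $\varepsilon,\sigma,\tau>0$ with $\sigma\ne\tau$, and put
\[
V:=\frac{2\kappa(\sigma^4+\tau^4)+2\varepsilon^2(\sigma^2+\tau^2)}{(\tau^2-\sigma^2)^2},
\qquad C:=\frac{V}{1-p}.
\]
For every $d\in\mathbb N$ and $c\in\{0,1\}$,
\begin{equation}\label{eq:main}
\sup_{\substack{x,x'\in\RR^d\\ \|x-x'\|_2\le\varepsilon}}\ \ 
\inf_{\substack{f\in\mathcal F_d\\ \PP(f(x+\sigma\delta)=c)\ge p}}
\PP(f(x'+\tau\delta)=c)\le\frac Cd.
\end{equation}
If $r_1$ has no atoms, then \eqref{eq:main} also holds with ``$=p$'' in place of ``$\ge p$''.
\end{theorem}

In particular, once $d>2C$, the confidence bound $p$ at $x$ certifies no point within distance $\varepsilon$ that is smoothed at scale $\tau$. The constraint ``$=p$'' for noise with atoms is treated in Section~\ref{ss:atoms}.

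\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:thm}

Fix $x$ and $x'$, let $\delta'=(r_1',\dots,r_d')$ be an independent copy of $\delta$, and define
\[
X:=x+\sigma\delta,\qquad X':=x'+\tau\delta',\qquad
s(u):=\frac{\langle u-x,\,u-x'\rangle}{\tau^2-\sigma^2}.
\]
Let $t$ be a $p$-quantile of $s(X)$, i.e., $\PP(s(X)<t)\le p\le\PP(s(X)\le t)$. Set $f(u):=c$ if $s(u)\le t$, and $f(u):=1-c$ otherwise. Then $\PP(f(X)=c)\ge p$. Since $\PP(s(X)\ge t)\ge1-p$, independence gives
\begin{equation}\label{eq:rank}
(1-p)\,\PP(f(X')=c)\le\PP\big(s(X')\le t\le s(X)\big)\le\PP\big(s(X')\le s(X)\big).
\end{equation}
Thus \eqref{eq:main} follows from the next lemma.

\begin{lemma}\label{lem:rank}
$\PP\big(s(X')\le s(X)\big)\le V/d$.
\end{lemma}

For the last assertion, note that $s(X)$ is a polynomial of degree two in $r_1$ once $r_2,\dots,r_d$ are fixed. If $r_1$ has no atoms, then $\PP(s(X)=t)=0$, and so $\PP(f(X)=c)=p$. \qed

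\subsection{Proof of Lemma~\ref{lem:rank}}\label{ss:lem}

With $z:=x'-x$, we have $s(X')-s(X)=\sum_{i=1}^d(A_i'-A_i)$, where the $2d$ variables
\[
A_i:=\frac{\sigma^2r_i^2-\sigma z_ir_i}{\tau^2-\sigma^2},\qquad
A_i':=\frac{\tau^2(r_i')^2+\tau z_ir_i'}{\tau^2-\sigma^2}
\]
are independent. The moment assumptions, $|z_i|\le\varepsilon$, and $(a+b)^2\le2a^2+2b^2$ give
\begin{equation}\label{eq:moments}
\EE[A_i']-\EE[A_i]=1,\qquad \EE[A_i^2]+\EE[(A_i')^2]\le V.
\end{equation}
Hence $s(X')-s(X)$ has mean $d$ and variance at most $Vd$. By Chebyshev's inequality, it is non-positive with probability at most $Vd/d^2=V/d$. \qed

\medskip
The shift entered only through $|z_i|\le\varepsilon$. Theorem~\ref{thm:main} therefore holds, with the same constant, over the larger set $\|x-x'\|_\infty\le\varepsilon$.

\subsection{Exact confidence for noise with atoms}\label{ss:atoms}

When the noise has atoms, there may be no $f\in\mathcal F_d$ of confidence exactly $p$. For uniform random signs, for example, every confidence is a multiple of $2^{-d}$, so $p=\frac23$ is never attained. The equality form thus needs a hypothesis, which in \cite{jeong} is implicit in the choice of $k$. Inequality \eqref{eq:rank} is valid for any measurable score, so it covers this case too.

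\begin{proposition}\label{prop:shell}
For any noise law and any $d$ such that \eqref{eq:shell} has a solution $k$, the bound \eqref{eq:main} holds with ``$=p$'' in place of ``$\ge p$'' and with
\[
C:=\frac{M^2}{(1-p)(\tau^2-\sigma^2)^2},\qquad\text{where } M:=(\sigma^2+\tau^2)\sqrt\kappa+2\tau\varepsilon+\varepsilon^2.
\]
\end{proposition}

\begin{proof}
Use \eqref{eq:rank} with $s(u):=\big|\|u-x\|_2^2-\sigma^2d\big|$ and $t:=kd$, so that $\PP(f(X)=c)=p$. By the triangle inequality, $s(X')\le s(X)$ implies
\[
|\tau^2-\sigma^2|\,d\le W:=\sigma^2\big|\|\delta\|_2^2-d\big|+\tau^2\big|\|\delta'\|_2^2-d\big|+2\tau|\langle z,\delta'\rangle|+\varepsilon^2.
\]
Since $\EE[(\|\delta\|_2^2-d)^2]\le\kappa d$ and $\EE[\langle z,\delta'\rangle^2]\le\varepsilon^2$, Minkowski's inequality gives $\EE[W^2]\le M^2d$. Markov's inequality for $W^2$ yields the claim.
\end{proof}

\textbf{Randomized base classifiers. }
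If $f$ may be random, as in \cite{cohen}, no hypothesis is needed. In Section~\ref{ss:thm}, output $c$ on $\{s\le t\}$ only with probability $p/\PP(s(X)\le t)$. The confidence at $x$ becomes exactly $p$, and the confidence at $x'$ does not increase.

\section{Discussion and conclusion}

Two choices make the proof short. Comparing independent samples eliminates the unknown threshold $t$ from \eqref{eq:rank}. Using a score symmetric in $x$ and $x'$ eliminates the shift from the mean in \eqref{eq:moments}, so the gap is exactly $d$ in every dimension. Geometrically, the classifier is a ball around the midpoint of $x$ and $x'$, or the complement of one. Other scores can be substituted, and Appendix~\ref{ap:exp} uses one to obtain exponential decay.

\textbf{Limitation. }
Like the original theorem, ours concerns the worst base classifier, which depends on $x$ and $x'$. It does not rule out certificates that use more information about a given network, or noise scales that are constant on the certified region \cite{sun}. We have not optimized the constants, and the bounds of \cite{sukenik} are sharper for Gaussian noise.

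\appendix

\section{Discussion on the exact confidence constraint}\label{ap:exact}

One might hope that the equality form of \eqref{eq:main} holds whenever \emph{some} classifier has confidence exactly $p$. In this section, we show that it does not, so an extra hypothesis such as that of Proposition~\ref{prop:shell} cannot simply be dropped. Nothing here is used in the proofs above.

\begin{proposition}\label{prop:counter}
There are a bounded symmetric noise law of unit variance and a number $p\in(\frac12,1)$ with the following property. For every $d$ and $c$, some $f\in\mathcal F_d$ satisfies $\PP(f(\delta)=c)=p$, and every such $f$ satisfies $\PP(f(\delta/2)=c)=1$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:counter}}

We use weights that satisfy no accidental identities.

\begin{lemma}\label{lem:weights}
There is a positive sequence $v=(v_0,v_1,\dots)$ with $v_0<v_1$ and $S:=\sum_jv_j\le1$ such that $H(v)\ne0$ for every nonzero formal series $H(y_0,y_1,\dots)$ that is homogeneous of some degree $d\ge1$ and has bounded integer coefficients.
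\end{lemma}

Such a series converges absolutely at $v$, since the monomials of degree $d$ sum to at most $S^d$.

For $j\ge0$, let $r_1$ take each of the values $\pm b2^{-j}$ with probability $v_j/(2S)$, where $b>0$ makes the variance one. Put $p:=1-v_0/S\in(\frac12,1)$. The classifier that outputs $c$ exactly when $|u_1|\ne b$ has confidence $p$.

Now let $f$ be any classifier with $\PP(f(\delta)=c)=p$, and let $B$ be the set of atoms of $\delta$ on which $f\ne c$. To an atom $u=(\pm b2^{-j_1},\dots,\pm b2^{-j_d})$ attach the monomial $\mu_u:=y_{j_1}\cdots y_{j_d}$, so that $\PP(\delta=u)=\mu_u(v)/(2S)^d$. At most $2^dd!$ atoms share a monomial. Hence
\[
H:=\sum_{u\in B}\mu_u-2^dy_0\Big(\sum_{j\ge0}y_j\Big)^{d-1}
\]
has bounded integer coefficients, and $H(v)=(2S)^d\big(\PP(\delta\in B)-v_0/S\big)=0$. Lemma~\ref{lem:weights} forces $H=0$. Thus $y_0$ divides $\mu_u$ for each $u\in B$, i.e., each point of $B$ has a coordinate $\pm b$. Almost surely, $\delta/2$ is an atom of $\delta$ with no such coordinate, so $f(\delta/2)=c$. \qed

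\subsection{Proof of Lemma~\ref{lem:weights}}

We choose each $v_j$ transcendental over $\mathbb Q(v_0,\dots,v_{j-1})$, which excludes only countably many values. Start with $0<v_0<v_1<\frac14$. Given $v_0,\dots,v_n$ with $n\ge1$, let $m_n\in(0,1]$ be the minimum of $|G(v_0,\dots,v_n)|$ over the finitely many nonzero integer polynomials $G$ of degree at most $n$ with coefficients in $[-n,n]$. Take
\[
0<v_{n+1}<2^{-(n+1)}\min_{1\le l\le n}\frac{m_l}{l}.
\]
Then $\sum_{j>n}v_j<2^{-n}m_n/n$ for all $n\ge1$, and in particular $S<1$.

Let $H\ne0$ have degree $d$ and coefficients in $[-K,K]$. Choose $n\ge\max\{d,K\}$ so large that the part $H_n$ of $H$ involving only $y_0,\dots,y_n$ is nonzero. Every other monomial contains some $y_j$ with $j>n$, so
\[
|H(v)-H_n(v)|\le KS^{d-1}\sum_{j>n}v_j<m_n\le|H_n(v)|.
\]
Therefore $H(v)\ne0$. \qed

\section{Related work}

\textbf{Input-dependent noise scales. }
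The $C/d$ bound, and the idea of telling the two scales apart by a quadratic statistic, are due to \citet{jeong}. Proposition~\ref{prop:shell} uses their shell. For Gaussian noise, \citet{sukenik} have shown by the Neyman--Pearson lemma that the worst decision region is a ball or its complement, and have analyzed it through chi-squared distributions. Our region has the same shape with a different center, and its analysis requires no density. On the positive side, \citet{sun} have shown that the usual certificate survives when the scale is locally constant.

\textbf{Limits of smoothing at a fixed scale. }
\citet{kumar} have bounded certifiable radii for i.i.d.\ noise by cutting a sum of coordinates at its quantiles and estimating those quantiles with Chebyshev's inequality. We also cut a sum at a quantile, but \eqref{eq:rank} makes it unnecessary to estimate it.

\textbf{Probabilistic tools. }
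Inequality \eqref{eq:rank} is the argument behind the classical weak symmetrization inequality \cite{loeve}, applied to two different laws and with a $p$-quantile in place of a median. Appendix~\ref{ap:exp} combines it with the exponential moment method of \citet{chernoff} and with the truncated exponential $1+y+y^2/2$, which \citet{catoni} has used for heavy-tailed mean estimation. We claim no novelty for these tools. Our contribution is the way they are applied to this theorem.

\section{Additional results on the rate of decay}\label{ap:exp}

In this section, we show that a product score gives exponential decay under the same moment assumptions.

\begin{theorem}\label{thm:exp}
Both assertions of Theorem~\ref{thm:main} remain true with $C/d$ replaced by $e^{-d/(2V)}/(1-p)$, even when the supremum is taken over $\|x-x'\|_\infty\le\varepsilon$.
\end{theorem}

For bounded $\sigma,\tau,\varepsilon,\kappa$, certification therefore requires $|\tau^2-\sigma^2|=O\big(\sqrt{\log(2/(1-p))/d}\big)$. This is the order found by \citet{sukenik} in the Gaussian case.

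\subsection{Proof of Theorem~\ref{thm:exp}}

Let $\phi(y):=1+y+y^2/2$, which is positive and satisfies $\phi(y)\phi(-y)=1+y^4/4\ge1$. Repeat Section~\ref{ss:thm} with the score
\[
s(u):=\prod_{i=1}^d\phi\left(\frac{(u_i-x_i)(u_i-x_i')}{V(\tau^2-\sigma^2)}\right).
\]
By Markov's inequality, independence, $1+a\le e^a$, and \eqref{eq:moments},
\begin{align*}
\PP\big(s(X')\le s(X)\big)
&\le\EE\left[\frac{s(X)}{s(X')}\right]
\le\prod_{i=1}^d\EE[\phi(A_i/V)]\,\EE[\phi(-A_i'/V)]\\
&\le\prod_{i=1}^d\exp\left(\frac{\EE[A_i]-\EE[A_i']}{V}+\frac{\EE[A_i^2]+\EE[(A_i')^2]}{2V^2}\right)
\le e^{-d/(2V)}.
\end{align*}
Now apply \eqref{eq:rank}. Given $r_2,\dots,r_d$, the score $s(X)$ is again a non-constant polynomial in $r_1$, so the confidence at $x$ is exactly $p$ when $r_1$ has no atoms. \qed

\end{document}
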